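# Sharp thresholds for Ward's clustering of iterated left Gram matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Johnson and Subba Rao cluster $N$ objects by replacing their feature vectors with the rows of the left Gram matrix, after moving its diagonal to an extra column. We determine how much this transformation, and every fixed iterate of it, helps Ward's hierarchical clustering. The model is a Gaussian mixture with a fixed number of clusters, well-conditioned means at distance of order $\Delta$, and a common covariance $\boldsymbol\Sigma$ whose effective dimension is at least of order $N$. Columns are centered but not rescaled. After $k$ transformations, Ward's partition into the true number of clusters is consistent if and only if

$$\frac{N\Delta^4}{\operatorname{tr}\boldsymbol\Sigma^2}\gg\Big(\frac N{\log N}\Big)^{2^{-k}}.$$

When the left side is of smaller order than the right, every cut into $o(N)$ clusters is asymptotically uninformative. For two spherical clusters, each transformation therefore takes the square root of the gap to the information-theoretic limit. The proof rests on a comparison theorem, valid for exponentially rare events, between randomly rotated matrices and Gaussian matrices with independent entries.

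**Keywords:** Clustering, Gram matrix, High-dimensional features, Ward's method, Universality

## 1. Introduction

When $P$ features are measured on $N\ll P$ objects, the objects can be described by their inner products with one another. Terada [12] proposed clustering such vectors with the diagonal entries omitted. Rahman, Johnson and Subba Rao [11] use a related matrix $\mathbf M$, initialize a mixture model by hierarchical clustering of its rows, and report strong results on microarray data. The theory in both papers lets $P$ grow until the entries of the Gram matrix are close to their expectations.

That theory does not explain the gain when the clusters share a covariance matrix, since the raw distances then separate the clusters too. Yet the gain can be large. In one of Terada's simulations with identity covariances, the adjusted Rand index of Ward's method [13] rises from 0.599 to 0.987. Other guarantees for hierarchical clustering also concern concentrated pairwise similarities or well-separated clusters [2, 6, 7]. Diagonal deletion is understood sharply for spectral methods [1, 10], but those arguments do not follow a sequence of greedy, irreversible merges.

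This article finds the order of signal at which Ward's method starts to succeed on the rows of $\mathbf M$, for Gaussian mixtures with a common covariance. The transformation lowers this threshold by a power of $N$. It can also be repeated, as row correlations are in CONCOR [3], and we find the threshold after any fixed number of repetitions. At all these thresholds the signal in a single pairwise distance is negligible compared with its noise.

## 2. Notation and framework

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator norm, the Frobenius norm and the largest absolute entry. The diagonal and off-diagonal parts of $\mathbf V$ are $\operatorname{dg}\mathbf V$ and $\operatorname{off}\mathbf V$. Let $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^T/N$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change between lines.

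Fix $K\ge2$ and positive weights $\mathbf w=(w_1,\dots,w_K)$. The labels $\delta_i$ are independent with $\Pr(\delta_i=a)=w_a$. Row $i$ of the $N\times P$ matrix $\mathbf X$ is $\boldsymbol\mu_{\delta_i}+\mathbf z_i$. The rows $\mathbf z_i\sim N(0,\boldsymbol\Sigma)$ of $\mathbf Z$ are independent of each other and of the labels. The dimension, means and covariance may depend on $N$, subject to the following conditions for a fixed $\kappa$.

**Assumption 2.1.** $\operatorname{tr}\boldsymbol\Sigma^2\ge N\|\boldsymbol\Sigma\|^2/\kappa>0$.

**Assumption 2.2.** The means are at mutual distance at least $\Delta>0$, and the nonzero eigenvalues of $\operatorname{Var}(\boldsymbol\mu_{\delta_1})$ lie in $[\Delta^2/\kappa,\kappa\Delta^2]$.

For $\boldsymbol\Sigma=\mathbf I$ the first condition says $P\ge N/\kappa$. The second holds for any fixed configuration of distinct means, rescaled as $N$ grows. The signal strength is

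$$\lambda=N\Delta^4/\operatorname{tr}\boldsymbol\Sigma^2 .$$

For a set $A$ of objects, $\pi_A$ is its vector of class proportions and $\boldsymbol\mu_A$ is the average of $\boldsymbol\mu_{\delta_i}$ over $A$. For disjoint sets $A,B$ of sizes $a,b$, put

$$\mathbf u_{AB}=\sqrt{\tfrac{ab}{a+b}}\Big(\frac{\mathbf 1_A}a-\frac{\mathbf 1_B}b\Big),\qquad g(A,B)=\frac{ab}{a+b}\,\frac{\|\boldsymbol\mu_A-\boldsymbol\mu_B\|^2}{\Delta^2}.$$

## 3. The clustering algorithm

### 3.1 The transformation of the left Gram matrix

Given any matrix $\mathbf X$ with $N$ rows, let $\mathbf G$ be $\boldsymbol\Pi\mathbf X\mathbf X^T\boldsymbol\Pi$ divided by the number of columns. Following [11], append the diagonal of $\mathbf G$ as a last column, and replace each diagonal entry by the average of the other $N-1$ entries in its row of $\mathbf G$. Call the result $\mathbf M=\mathcal T(\mathbf X)$. We omit the division of columns by their standard deviations used in [11].

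Set $\mathbf X^{(0)}=\mathbf X$ and $\mathbf X^{(j+1)}=\mathcal T(\mathbf X^{(j)})$. For fixed $k$, under Assumption 2.1, computing $\mathbf X^{(k)}$ takes $O(N^2P)$ operations.

### 3.2 Clustering the rows of $\mathbf X^{(k)}$

Ward's method starts from singletons and repeatedly merges the pair of clusters with the smallest cost $\|\mathbf u_{AB}^T\mathbf X^{(k)}\|^2$. The costs of successive merges are nondecreasing [7, Corollary 6]. The partition with $r$ clusters is the *$r$-cut*. The *error* is the fraction of objects misclassified by the $K$-cut under the best matching of labels.

## 4. Thresholds for consistency

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Fix $k\ge0$, apply Ward's method to the rows of $\mathbf X^{(k)}$, and put $R_k=\lambda^{2^k}(\log N)/N$.*

*(a) If $R_k\to\infty$, the error tends to zero in probability.*

*(b) If $R_k$ is bounded, the error exceeds a positive constant w.h.p.*

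*(c) If $R_k\to0$, then for every $r=o(N)$,*

$$\frac1N\sum_{A\in r\text{-cut}}|A|\,\|\pi_A-\mathbf w\|_1\to0\quad\text{in probability.}$$

The case $k=0$ is the untransformed baseline, and $k=1$ is the matrix of [11]. The treatment of the diagonal is essential to the improvement.

**Proposition 4.1.** *Suppose Assumption 2.2 holds and $\operatorname{tr}\boldsymbol\Sigma^2\ge N^3\|\boldsymbol\Sigma\|^2$. If $\mathcal T$ is replaced by $\mathbf X\mapsto\mathbf G$, then for every fixed $k$ the conclusions of (b) and (c) hold with $R_0$ in place of $R_k$.*

The proof of Theorem 4.1 first identifies the noise left by the transformations. Let $\mathbf O$ be Haar distributed on $SO(N)$. Let $\mathbf D_1,\mathbf D_2$ be traceless diagonal matrices of norm at most $C\sqrt N$, with

$$\operatorname{tr}\mathbf D_1^2=(N-1)(N+2),\qquad \operatorname{tr}\mathbf D_2^2=\tfrac\nu2(N-1)(N+2),\qquad c\le\nu\le C.$$

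With an independent $\zeta\sim N(0,\nu/N)$, we call

$$\mathbf W=\operatorname{off}(\mathbf O\mathbf D_1\mathbf O^T)+\operatorname{dg}(\mathbf O\mathbf D_2\mathbf O^T)+\zeta\mathbf I$$

a *rotation noise*. Its *Gaussian counterpart* $\mathbf Y$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,\nu)$ entries on it.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, w.h.p. one increasing affine map takes the Ward costs of all disjoint pairs to numbers*

$$t(A,B)=\mathbf u_{AB}^T\mathbf W\mathbf u_{AB}+s(A,B)+O\big(\eta\min(a,b)\big),\qquad \sigma g\le s\le C\sigma g, \tag{1}$$

*where $\sigma=c\lambda^{2^{k-1}}/\sqrt N$ and $\eta=N^{-c}(1+\sigma)$. Given the labels and the eigenvalues of $\mathbf Z\mathbf Z^T$, the function $s$ is nonrandom and $\mathbf W$ is a rotation noise.*

The entries of $\mathbf W$ are dependent, and its spectrum changes with $k$ and $\boldsymbol\Sigma$. Ward's method selects its extreme entries adaptively, so a central limit theorem for a few entries is not enough. The next result removes the dependence.

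**Theorem 4.2.** *Let $F(\mathbf V)=\min_p\max_{l}\{\operatorname{tr}(\boldsymbol\Lambda_{pl}\mathbf V)-b_{pl}\}$ involve at most $\exp(N^{1.01})$ nonrandom affine functions, with $\boldsymbol\Lambda_{pl}$ symmetric and $\|\boldsymbol\Lambda_{pl}\|\le1$. For a rotation noise $\mathbf W$ and all large $N$,*

$$\Pr\{F(\mathbf W)\le0\}\le e^{CN^{0.7}}\Big[\Pr\{F(\mathbf Y)\le3N^{0.95}\}+e^{-N^{0.95}}\Big].$$

We apply this with the minimum running over possible dendrograms and the maximum over ways of violating the greedy rule. The proofs are in the appendices.

## 5. Application to independent features

For $\boldsymbol\Sigma=\mathbf I$ and $P\ge N$, Theorem 4.1 gives the first four rows below. The last row is the minimax limit for two symmetric clusters [10].

| Procedure | Consistent if and only if $\Delta^2/\sqrt P$ is of larger order than |
|---|---|
| Ward on $\mathbf X$ | $(\log N)^{-1/2}$ |
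| Ward on $\mathbf M=\mathbf X^{(1)}$ | $N^{-1/4}(\log N)^{-1/4}$ |
| Ward on $\mathbf X^{(2)}$ | $N^{-3/8}(\log N)^{-1/8}$ |
| Ward on $\mathbf X^{(k)}$ | $N^{-1/2}(N/\log N)^{2^{-k-1}}$ |
| Best possible | $N^{-1/2}$ |

Thus the optimal exponent is approached by repeating the transformation, but no fixed number of repetitions attains it.

## 6. Discussion

The Gram transformation adds no information to the data. It pools the information in all $N$ objects into each pairwise comparison, where a greedy method can use it before making irreversible mistakes.

Our results concern the hierarchical stage of [11], not its EM and BIC stages. Unequal covariances, non-Gaussian features and a number of iterations growing with $N$ are not covered.

## Appendix A. Proof of Lemma 4.1

We use concentration on $SO(N)$ [9, Theorem 5.17]: if $f$ is $B$-Lipschitz for $\|\cdot\|_F$, then

$$\Pr\{|f(\mathbf O)-\mathbb Ef|>x\}\le2\exp(-cNx^2/B^2).\tag{2}$$

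Write $x\prec y$ if, for each fixed $\epsilon>0$, $|x|\le N^\epsilon y$ w.h.p.

Let $\tau^2=\operatorname{tr}\boldsymbol\Sigma^2$ and

$$\mathbf H=\frac{\mathbf Z\mathbf Z^T-(\operatorname{tr}\boldsymbol\Sigma)\mathbf I}{\tau\sqrt N}=\frac1{\sqrt N}\sum_p\alpha_p(\mathbf g_p\mathbf g_p^T-\mathbf I).$$

Here the $\mathbf g_p$ are independent standard normal vectors, $\sum\alpha_p^2=1$ and $0\le\alpha_p\le C/\sqrt N$. Bernstein's inequality on a net of the sphere gives $\Pr(\|\mathbf H\|>x)\le e^{-cNx}$ for $x\ge C$. By orthogonal invariance, the eigenvector matrix $\mathbf O$ of $\mathbf H$ may be taken Haar on $SO(N)$, independent of the eigenvalues and labels.

Below, a *polynomial* is a polynomial in $\mathbf H$ of bounded degree, whose coefficients are bounded and depend only on the eigenvalues. Put $m_l=\operatorname{tr}\mathbf H^l/N$.

**Lemma A.1.** *Every monic polynomial $\mathbf Q$ of degree $d\ge1$ satisfies $\|\mathbf Q\|_F^2\ge N/2$ w.h.p.*

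**Proof:** First let the coefficients be nonrandom. Take distinct indices $1=i_0,i_1,\dots,i_d=2$ and distinct $p_1,\dots,p_d$. The Hermite expansion of $Q_{12}$ contains the top-degree multilinear monomial $\prod_j g_{p_j,i_{j-1}}g_{p_j,i_j}$ with coefficient $N^{-d/2}\prod_j\alpha_{p_j}$. Summing squares gives $\mathbb EQ_{12}^2\ge(1-o(1))/N$, uniformly in the lower coefficients.

The Gaussian Poincaré inequality gives

$$\operatorname{Var}m_l\le CN^{-3}\,\mathbb E\Big[\|\mathbf H\|^{2l-2}\sum_p\alpha_p^2\|\mathbf g_p\|^2\Big]=O(N^{-2}).$$

Since $\|\mathbf Q\|_F^2/N$ is a linear combination of the $m_l$, the claim holds simultaneously for all bounded coefficients. ∎

**Lemma A.2.** *Let $\mathbf D=\operatorname{dg}\mathbf Q$ for a traceless polynomial $\mathbf Q$, and let $\mathbf d=\mathbf D\mathbf 1$. For fixed $l,l'\ge0$,*

$$\|\mathbf H^l\mathbf d\|_\infty\prec N^{-1/2},\qquad \|\mathbf H^l\mathbf D\mathbf H^{l'}-m_lm_{l'}\mathbf D\|_{\max}\prec N^{-1}.$$

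**Proof:** Condition on the eigenvalues. Put $\mathbf S=\mathbf H^l-m_l\mathbf I$ and $\mathbf S'=\mathbf H^{l'}-m_{l'}\mathbf I$. By (2), on a set $\Omega$ of probability at least $1-N^{-10}$, the entries of $\mathbf Q,\mathbf S,\mathbf S'$ and of the traceless part of $\mathbf S'\mathbf S$ are at most $\epsilon_N=N^{-1/2}\log N$ in absolute value. It therefore suffices to bound $\mathbf S\mathbf D\mathbf S'$ and $\mathbf S\mathbf d$.

On $\Omega$, each entry of $\mathbf S\mathbf D\mathbf S'$ is $C\epsilon_N$-Lipschitz in $\mathbf O$. For a change in an outer factor, use $\|\mathbf D\|\le\epsilon_N$. For a change $\mathbf e$ in $\mathbf d$, use $|\sum_jS_{ij}e_jS'_{ji'}|\le\epsilon_N\|\mathbf e\|\|\mathbf S'\|$. Extend the entry to $SO(N)$ with the same Lipschitz constant. By (2), w.h.p. all entries are within $C(\log N)^2/N$ of constants.

Off-diagonal entries have symmetric laws, by changing the sign of one coordinate. Diagonal entries have a common law, and their average $N^{-1}\sum_jd_j(\mathbf S'\mathbf S)_{jj}$ is $O(\epsilon_N^2)$ on $\Omega$, because $\sum d_j=0$. All the constants are thus $O((\log N)^2/N)$.

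Likewise, $\sum_{j\ne i}S_{ij}d_j$ has a symmetric law and is $C\log N$-Lipschitz on $\Omega$. This bounds $\mathbf S\mathbf d$. ∎

**Flat matrices.** Call $\mathbf U$ *flat of size $x$* if $\|\mathbf H^l\mathbf U\mathbf H^{l'}\|_{\max}\prec x/N$ for all fixed $l,l'\ge0$. The following rules follow from the Cauchy–Schwarz inequality.

- Sizes multiply under products, and multiplication by a polynomial preserves size.
- A matrix of operator norm $\prec x/N$ is flat of size $x$.
- Multiplication by a matrix of operator norm $\prec y$ multiplies the size by at most $y\sqrt N$.

Centering lets us assume $\sum w_a\boldsymbol\mu_a=0$, so that $\|\boldsymbol\mu_a\|\le C\Delta$. Let $\bar{\mathbf X}=\mathbf X-\mathbf Z$ and

$$\mathbf T=\frac{\boldsymbol\Pi\bar{\mathbf X}\bar{\mathbf X}^T\boldsymbol\Pi}{\tau\sqrt N},\qquad \mathbf U_0=\frac{\mathbf Z\bar{\mathbf X}^T+\bar{\mathbf X}\mathbf Z^T}{\tau\sqrt N}.$$

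By (2), $\|\mathbf H^l\mathbf x\|_\infty\prec1$ if $\mathbf x$ has bounded entries and is independent of $\mathbf H$. So $\mathbf 1\mathbf 1^T/N$ is flat of size $1$, and $\mathbf T$ is flat of size $\lambda^{1/2}$. The vector $\mathbf H^l\mathbf Z\boldsymbol\mu_a/\tau$ is spherically symmetric, with norm $O(\lambda^{1/4})$ w.h.p. by Assumption 2.1. Hence $\mathbf U_0$ is flat of size $\lambda^{1/4}$.

**The recursion.** Let $\mathbf H_0$ be the traceless part of $\mathbf H$, and $\mathbf H_{j+1}$ that of $\mathbf H_j^2$. Put $\mathbf A_0=\mathbf H_0+\mathbf T+\mathbf U_0$. With $\mathbf d_j$ the vector of diagonal entries of $\boldsymbol\Pi\mathbf A_j\boldsymbol\Pi$, put

$$\mathbf B_j=\boldsymbol\Pi\mathbf A_j\boldsymbol\Pi-\tfrac N{N-1}\operatorname{dg}(\boldsymbol\Pi\mathbf A_j\boldsymbol\Pi),\qquad \mathbf A_{j+1}=\mathbf B_j^2+\mathbf d_j\mathbf d_j^T-\tfrac{\operatorname{tr}\mathbf H_j^2}N\mathbf I.$$

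The centered Gram matrix of $\mathbf X^{(j)}$ is a positive multiple of $\boldsymbol\Pi(\mathbf A_j+x_j\mathbf I)\boldsymbol\Pi$ for a scalar $x_j$. This is clear for $j=0$. Since its rows sum to zero, $\mathcal T$ replaces a diagonal entry $G_{ii}$ by $-G_{ii}/(N-1)$. The scalar then contributes only constant columns, and $\boldsymbol\Pi\mathbf X^{(j+1)}$ is proportional to $\boldsymbol\Pi[\mathbf B_j,\mathbf d_j]$. This gives the statement for $j+1$.

Let $\theta_j=\max(1,\lambda^{1/2})^{2^j}$ and $\gamma=\theta_0^{-1/2}+N^{-1/2}$. We claim that

$$\mathbf A_j=\mathbf H_j+\mathbf E_j+\mathbf T^{2^j}+\mathbf U_j+\mathbf F_j,\tag{3}$$

where

- $\mathbf E_j$ is a sum of boundedly many terms $\mathbf S(\operatorname{dg}\mathbf H_l)\mathbf S'$, with $l<j$ and polynomials $\mathbf S,\mathbf S'$;
- $\mathbf U_j$ is flat of size $\gamma\theta_j$;
- $\|\mathbf F_j\|\prec\theta_j/N$ and $\|\mathbf F_j\|_{\max}\prec\theta_j/N^2$.

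This holds for $j=0$. Assume it for $j$. By Lemma A.2, $\|\mathbf E_j\|\prec N^{-1/2}$ and

$$\|\mathbf H_j+\mathbf E_j-\operatorname{off}\mathbf H_j-\operatorname{dg}\mathbf Q_j\|_{\max}\prec1/N.\tag{4}$$

Here $\mathbf Q_j$ is $\mathbf H_j$ plus a combination of earlier $\mathbf H_l$, so it is a traceless monic polynomial.

Conjugation by $\boldsymbol\Pi$ changes $\mathbf H_j+\mathbf E_j$ by a flat matrix of size $1$. Therefore $\mathbf d_j=(\operatorname{dg}\mathbf Q_j)\mathbf 1+\mathbf d'$ with $\|\mathbf d'\|_\infty\prec\theta_j/N$, and

$$\mathbf B_j=\mathbf H_j+\mathbf E'+\mathbf T^{2^j}+\mathbf U'+\mathbf F'.$$

Here $\mathbf E'=\mathbf E_j-\operatorname{dg}\mathbf Q_j$, the matrix $\mathbf U'$ is flat of size $\gamma\theta_j$, and $\|\mathbf F'\|\prec\theta_j/N$.

Take $\mathbf E_{j+1}=\mathbf H_j\mathbf E'+\mathbf E'\mathbf H_j$ and $\mathbf F_{j+1}=\mathbf d'\mathbf d'^T$. Apart from these, $\mathbf H_j^2$ and $\mathbf T^{2^{j+1}}$, every term of $\mathbf B_j^2+\mathbf d_j\mathbf d_j^T$ is flat of size $\theta_j$, $\theta_j^2/\sqrt N$ or $\gamma\theta_j^2$, by the three rules and Lemma A.2. Each size is at most $\gamma\theta_{j+1}$, which proves (3).

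**Conclusion.** By (3) and (4), $\sqrt N\mathbf A_k$ differs entrywise from $\sqrt N(\operatorname{off}\mathbf H_k+\operatorname{dg}\mathbf Q_k+\mathbf T^{2^k})$ by $\prec\gamma\theta_k/\sqrt N$. This is $O(N^{-c}(1+\sigma))$, because either $\theta_k\le N^{1/4}$ or $\gamma\le N^{-c}$. As $\|\mathbf u_{AB}\|_1^2\le4\min(a,b)$, we obtain the error in (1).

By Lemma A.1, rescaling by a factor in $[c,C]$ and adding $\zeta\mathbf I$ turns the noise part into a rotation noise.

Finally, w.h.p. the class sizes are within a factor of two of their means. The nonzero eigenvalues of $\mathbf T$ are then of order $\lambda^{1/2}$, by Assumption 2.2. Also $\mathbf u_{AB}^T\mathbf T\mathbf u_{AB}=\lambda^{1/2}g(A,B)/N$. Hence $\sqrt N\,\mathbf u_{AB}^T\mathbf T^{2^k}\mathbf u_{AB}$ is of order $\sigma g(A,B)$. ∎

## Appendix B. Proof of Theorem 4.2

We combine interpolation of smoothed extrema [4, 5, 14] with integration by parts for Laplace eigenfunctions [8]. A logistic test function makes the resulting error multiplicative.

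Write $\mathbf W=\mathbf W^\circ+\zeta\mathbf I$ and $\mathbf Y=\mathbf Y^\circ+\zeta\mathbf I$, with independent traceless parts, and condition on $\zeta$. Put $\mathbf V_i=\mathbf O\mathbf D_i\mathbf O^T$ and $f_\Lambda=\operatorname{tr}(\boldsymbol\Lambda\mathbf W^\circ)$. Schur orthogonality on the traceless symmetric matrices, a space of dimension $(N-1)(N+2)/2$, shows that $\mathbf W^\circ$ and $\mathbf Y^\circ$ have the same covariance.

For $a<b$, let $\partial_{ab}$ be differentiation along the left rotation generated by $\mathbf J_{ab}=\mathbf e_a\mathbf e_b^T-\mathbf e_b\mathbf e_a^T$. Then $\partial_{ab}\mathbf V_i=[\mathbf J_{ab},\mathbf V_i]$. For traceless symmetric $\mathbf V$,

$$\sum\mathbf J_{ab}^2=-(N-1)\mathbf I,\qquad \sum\mathbf J_{ab}\mathbf V\mathbf J_{ab}=\mathbf V.$$

Thus $\sum\partial_{ab}^2f_\Lambda=-2Nf_\Lambda$. For a smooth function $\psi$ of finitely many $f_{\Lambda'}$, integration by parts gives

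$$\mathbb E[f_\Lambda\psi]=\sum_{\Lambda'}\mathbb E[\Gamma_{\Lambda\Lambda'}\,\partial_{\Lambda'}\psi],\qquad \Gamma_{\Lambda\Lambda'}=\tfrac1N\operatorname{tr}(\mathbf C_\Lambda^T\mathbf C_{\Lambda'}),\tag{5}$$

where $\mathbf C_\Lambda=[\mathbf V_1,\operatorname{off}\boldsymbol\Lambda]+[\mathbf V_2,\operatorname{dg}\boldsymbol\Lambda]$. In particular, $\mathbb E\Gamma_{\Lambda\Lambda'}=\operatorname{Cov}(f_\Lambda,f_{\Lambda'})$.

We have $\|\mathbf C_\Lambda\|_F\le CN$, and $\mathbf C_\Lambda$ is $C\sqrt N$-Lipschitz in $\mathbf O$. So $\Gamma_{\Lambda\Lambda'}$ is bounded by $CN$ and is $C\sqrt N$-Lipschitz. By (2) and a union bound,

$$\max_{\Lambda,\Lambda'}|\Gamma_{\Lambda\Lambda'}-\mathbb E\Gamma_{\Lambda\Lambda'}|\le N^{0.6}$$

outside an event of probability $e^{-cN^{1.2}}$.

Let $\beta=N^{0.1}$. Replace each maximum in $F$ by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ and the minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$. The resulting $F_\beta$ satisfies $|F_\beta-F|\le N^{0.95}$. As a function of the affine values, its first derivatives have absolute sum $1$, and its second derivatives have absolute sum at most $4\beta$. Hence the second derivatives of

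$$\psi=\{1+\exp(F_\beta-N^{0.95})\}^{-1}$$

have absolute sum at most $(4\beta+1)\psi$.

Put $\varphi(x)=\mathbb E\psi(\sqrt x\,\mathbf W^\circ+\sqrt{1-x}\,\mathbf Y^\circ+\zeta\mathbf I)$. By (5) and Gaussian integration by parts,

$$\varphi'(x)=\tfrac12\sum_{\Lambda,\Lambda'}\mathbb E\big[(\Gamma_{\Lambda\Lambda'}-\mathbb E\Gamma_{\Lambda\Lambda'})\,\partial_\Lambda\partial_{\Lambda'}\psi\big]\le CN^{0.7}\varphi(x)+e^{-N}.$$

So $\varphi(1)\le e^{CN^{0.7}}(\varphi(0)+e^{-N})$. Since $\psi\ge1/2$ when $F\le0$, and $\psi\le e^{-N^{0.95}}$ when $F>3N^{0.95}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.1

The proof uses only Lemma 4.1 and the monotonicity of Ward's costs. We condition on the eigenvalues of $\mathbf Z\mathbf Z^T$.

The idea is that a cluster can rarely outlive the height at which partners of the same composition become available. Most merges therefore require nearly the largest noise that a forest can collect. Joining clusters with different means requires still more, which limits how often it happens.

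### C.1 Preliminaries

Let $\phi$ be the standard normal density, and define $L>0$ by $\phi(L)=L^2/N$. Then $L^2\sim2\log N$, so $(L\sigma)^2$ is of order $R_k$. Put $n=\lceil L^8\rceil$. For disjoint $A,B$, write

$$h_A=\frac{\mathbf 1_A^T\mathbf W\mathbf 1_A}a,\qquad W_{AB}=\frac{\mathbf 1_A^T\mathbf W\mathbf 1_B}{\sqrt{ab}},\qquad \chi(A,B)=\mathbf u_{AB}^T\mathbf W\mathbf u_{AB}.$$

Then

$$\chi(A,B)=\frac{bh_A+ah_B-2\sqrt{ab}\,W_{AB}}{a+b},\qquad h_{A\cup B}=h_A+h_B-\chi(A,B).\tag{6}$$

By (2) and a union bound, w.h.p., simultaneously for all indices and sets,

$$|W_{ij}|\le CL,\quad |h_A|\le CL\sqrt a,\quad|\chi(A,B)|\le CL\sqrt{a+b},\quad\sum_i|W_{ii}|\le CN.\tag{7}$$

In a binary forest on $N$ leaves, at most $N/j$ merges have $\min(a,b)\ge j$. Also $\sum\min(a,b)\le N\log_2N$, summed over the merges.

When $i\ge4$ clusters remain, at least $i/2$ have size at most $2N/i$. By the pigeonhole principle, two of these have $\|\pi_A-\pi_B\|\le Ci^{-1/K}$. Since $g\le C\min(a,b)\|\pi_A-\pi_B\|^2$, the next merge has cost

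$$t\le C\big(L\sqrt{N/i}+\eta N/i+\sigma Ni^{-1-2/K}\big).\tag{8}$$

For $i<4$ this holds trivially.

Throughout C.2–C.5, assume $\sigma\le L^4$, so that $\eta=O(N^{-c})$.

### C.2 Passing to independent entries

For a node $A$ of the dendrogram, let $t_A$ be the cost of the merge that absorbs it. Let $t_A^-$ be the cost of the merge that creates it, with $t_A^-=-\infty$ for leaves. Disjoint nodes *coexist* if $\max(t_A^-,t_B^-)<\min(t_A,t_B)$. By monotonicity, coexisting nodes satisfy $t(A,B)\ge\min(t_A,t_B)$.

Fix a sufficiently small $c_0\in(0,0.02)$. A *record* consists of:

- a binary forest on some of the objects, with at most $n$ leaves per tree;
- a height $t_A$ for each node, equal for siblings;
- values $W_{ij}=W_{ji}$ for $i,j$ in the same tree.

The numbers must be multiples of $1/N$ bounded by $N^2$. They must satisfy (7) wherever it is defined, and $|t_A-\chi(A,B)-s(A,B)|\le N^{-c_0}$ for siblings $A,B$. In a record, $t_A^-$ is the height of the children of $A$.

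A matrix $\mathbf V$ *fits* the record if $|V_{ij}-W_{ij}|\le N^{-c_0}$ within trees, and

$$V_{AB}\le\tfrac12(h_A+h_B)+s(A,B)-\min(t_A,t_B)+N^{-c_0}\tag{9}$$

for all coexisting nodes of equal size. The right side uses the recorded values.

*Ward's record* consists of all dendrogram nodes of size at most $n$, with rounded heights and entries. W.h.p. it is a record, and $\mathbf W$ fits it even with half the tolerance.

Call an event *overwhelming* if its complement has probability at most $\exp(-N^{1-o(1)})$.

**Lemma C.1.** *Let $\mathcal R$ be a set of records, possibly depending on the labels. Suppose that, with overwhelming probability, $\mathbf Y$ fits no record obtained from a member of $\mathcal R$ by deleting at most $N^{0.98}$ trees. Then w.h.p. Ward's record is not in $\mathcal R$.*

**Proof:** Condition on the labels. Fitting a record with half the tolerance is a list of at most $N^3$ inequalities $\operatorname{tr}(\boldsymbol\Lambda\mathbf V)-b\le0$. Each has $\|\boldsymbol\Lambda\|\le1$ and involves at most two trees.

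Form all sums of left sides that involve pairwise disjoint sets of trees. Their matrices are block diagonal, so they have norm at most one. Let $F$ be the minimum over $\mathcal R$ of the largest such sum. It involves $\exp(N^{1+o(1)})$ affine functions, and $F(\mathbf W)\le0$ if Ward's record is in $\mathcal R$.

Suppose $F(\mathbf Y)\le3N^{0.95}$. In a minimizing record, take a maximal family of inequalities on disjoint trees, each violated by more than $N^{-0.02}$. It involves at most $6N^{0.97}$ trees, and $\mathbf Y$ fits after these are deleted. Apply Theorem 4.2 and average over the labels. ∎

Deleted trees contribute $O(N^{0.99})$ to every sum and count below. It therefore suffices to prove each bound, with overwhelming probability, for all records that $\mathbf Y$ fits and that omit at most $N^{0.99}$ objects. We call these *fitted* records.

### C.3 The noise collected by a forest

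For a merge $v=(A,B)$ with $a\le b$, put $\rho=\sqrt{b/a}$ and

$$\xi_v=L(W_{AB}-L),\qquad q_v=\frac{L|h_A-h_B|+L^2(\rho-1)^2}\rho,$$

$$d_v=|\xi_v|+q_v,\qquad\Phi_v=\tfrac12\xi_v^+-2\xi_v^--\tfrac1{32}q_v.$$

Note that $\Phi_v\ge-2d_v$, and that $q_v\ge L^2/(9a^2)$ if $a<b$. In a record, $d_v+L\sigma g_v\le n^2$. Let $\Phi(T)$ be the sum of $\Phi_v$ over a tree $T$. For a tree of a fitted record, evaluating these quantities at $\mathbf Y$ changes them by $o(1)$.

**Lemma C.2.** *For a fixed tree $T$ with $\ell$ leaves, evaluated at $\mathbf Y$, and any interval $I$,*

$$\mathbb E[e^{\Phi(T)};\,h_T\in I]\le C^\ell N^{1-\ell}\min(1,|I|).$$

*With overwhelming probability, every fitted record has $\sum_v\Phi_v\le CN$.*

**Proof:** Let $\|T\|$ be the larger of the total mass and the maximal density of the measure $\mathbb E[e^{\Phi(T)};h_T\in\cdot\,]$. For a leaf, $\|T\|\le C$.

At a merge, the two subtrees and $Y_{AB}\sim N(0,1)$ are independent. As $\phi(L+y)\le L^2e^{-Ly}/N$, we have $\mathbb Ee^{\xi^+/2-2\xi^-}\le3L/N$. The integral of $e^{-q/32}$ over $h_A-h_B$ is

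$$\frac{64\rho}L\exp\Big\{-\frac{L^2(\rho-1)^2}{32\rho}\Big\}\le\frac CL.$$

For fixed $Y_{AB}$, the map $(h_A,h_B)\mapsto(h_A-h_B,h_{A\cup B})$ has unit Jacobian. Thus $\|T\|\le(C/N)\|T_A\|\|T_B\|$, which proves the first claim.

There are at most $4^NN^j$ forests on $N$ labelled leaves with $j$ merges. The sum of $\exp(\sum\Phi_v)$ over all forests therefore has expectation at most $C^N$. Apply Markov's inequality. ∎

Put $y_A=L(h_A-t_A-L)$, and call $A$ *$x$-late* if $y_A\le-x$. Let

$$x_*=\lceil4(K+10)\log n\rceil,\qquad \bar d=1+\frac1N\Big(\sum_i|W_{ii}|+\sum_vd_v\Big)\le2n^2.$$

**Lemma C.3.** *With overwhelming probability, for every fitted record and all integers $1\le x\le x_*$ and $j\ge1$, at most $Cj^{K+4}\bar dNe^{-x/4}$ nodes of size at most $j$ are $x$-late.*

**Proof:** We may assume that $x$ exceeds a large constant. Call a late node *fresh* if it has no late child. Each late node contains a fresh one, and a fresh node lies in at most $j$ nodes of size at most $j$. There are at most $(j+1)^K$ possible vectors of class counts. So it suffices to bound by $C\ell^3\bar dNe^{-x/4}$ the number of fresh nodes with a given size $\ell$ and composition. These nodes are disjoint, and $s=0$ between them.

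Discard those in which $\sum|W_{ii}|+\sum d_v>e^{x/4}$. There are at most $\bar dNe^{-x/4}$ of them. The others satisfy

$$|h_A-L\log_2\ell|\le C\ell^2e^{x/4}.$$

If all their merges have $a=b$, this follows from $h_{A\cup B}=(h_A+h_B)/2+L+\xi_v/L$. Otherwise $L^2\le9\ell^2e^{x/4}$, and it follows from (7). Cover this range by $C\ell^2e^{x/4}L$ fixed intervals $[h,h+1/L)$.

The children of a fresh node are not late, so (6) gives $h_A-t_A^-\ge2L-o(1)$. The fresh nodes in one interval thus satisfy $t_A^-<h-L+x/L\le t_A$. They coexist, and (9) gives

$$Y_{AB}\le L-(x-2)/L$$

for each pair. For fixed disjoint trees, these inequalities are independent of each other and of the entries within the trees. Each fails with probability at least $cLe^x/N$.

The retained trees have $\Phi\ge-3e^{x/4}$ at $\mathbf Y$, and there are at most $(4N)^\ell$ trees with $\ell$ leaves. By Lemma C.2, the probability that some $r$ disjoint trees have all these properties is at most

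$$\frac1{r!}\Big(\frac{C^\ell N}Le^{3e^{x/4}}\Big)^r\exp(-cr^2Le^x/N).$$

Take $r=\lceil\ell Ne^{-x/2}/L\rceil$. The logarithm of the bound is then at most $r(C\ell+3e^{x/4}+x/2-c\ell e^{x/2})\le-r$. Since $r\ge N^{1-o(1)}$, we may take a union bound over $\ell$, $x$ and the intervals. Multiplying $r$ by the number of intervals finishes the proof. ∎

Call the $x_*$-late nodes *stale*.

**Lemma C.4.** *With overwhelming probability for every fitted record, and hence w.h.p. for Ward's record, there are at most $N/n^3$ stale nodes and*

$$\sum_v(d_v+L\sigma g_v)\le CN.\tag{10}$$

**Proof:** Lemma C.3 with $j=n$ gives $O(N/n^4)$ stale nodes. Merges with a stale child therefore contribute $O(N/n)$ to (10) and to $\sum|\Phi_v|$.

For any other merge, put $s'=t_A-\chi(A,B)\ge\sigma g_v-N^{-c_0}$. Equation (6) gives

$$\xi_v=\frac{L^2(\rho-1)^2}{2\rho}+\frac{\rho y_A+y_B/\rho}2+\frac{\rho+1/\rho}2Ls'.$$

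With $z=\max(0,-y_A,-y_B)\le x_*$,

$$\rho y_A+y_B/\rho\ge|y_A-y_B|/\rho-z(\rho+1/\rho).$$

Hence $\xi_v\ge q_v/4+L\sigma g_v-z-1$. If $\rho>2$, then $q_v/8\ge z$. So, with $z_v=z\,\mathbb I\{\rho\le2\}$,

$$\xi_v\ge q_v/8+L\sigma g_v-(1+z_v).$$

It follows that $\xi_v^-\le1+z_v$ and $q_v+L\sigma g_v\le8(\xi_v^++1+z_v)$. Thus $4\Phi_v\ge\xi_v^+-9(1+z_v)$, and

$$d_v+L\sigma g_v\le36\Phi_v+90(1+z_v).\tag{11}$$

At most $4N/j$ merges have $\rho\le2$ and $b>j$. By Lemma C.3,

$$\#\{v:z_v\ge x\}\le\min\Big(N,\ \min_j\big\{4N/j+Cj^{K+4}\bar dNe^{-x/4}\big\}\Big)\le CN(\bar de^{-x/4})^{1/(K+5)}.$$

Sum over $x$, and use (11) and Lemma C.2. The left side of (10) is at most $CN\bar d^{1/(K+5)}$. In particular $\bar d\le C\bar d^{1/(K+5)}$, so $\bar d\le C$. ∎

### C.4 Large clusters

Call a node *large* if its size exceeds $n$. Let $\mathcal V_r$ be the merges up to the $r$-cut that create large nodes. Their children of size at most $n$ are called *pieces*.

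**Lemma C.5.** *W.h.p., for all $r\ge1$,*

$$\sigma\sum_{v\in\mathcal V_r}g_v+L\,\#\{\text{pieces}\}\le C\big(N/L^3+\sigma Nr^{-2/K}\big).$$

**Proof:** Summing (1) and telescoping with (6) gives

$$\sigma\sum_{\mathcal V_r}g_v\le\sum_{\mathcal V_r}t_v-\sum_{\text{pieces}}h_A+\sum_{\text{large }A\in r\text{-cut}}h_A+C\eta N\log N.$$

Match each merge with one child that is a non-stale piece, if it has one. A matched pair contributes $t_A-h_A\le-L/2$.

At most $N/n$ of these merges have two large children, and at most $N/n$ have none. So at most $2N/n$ merges and $2N/n$ pieces are unmatched. By (8), the unmatched costs total at most $C(LN/\sqrt n+\eta N\log N+\sigma Nr^{-2/K})$. By (7) and the Cauchy–Schwarz inequality, the remaining $h$ terms total $O(LN/\sqrt n)$. ∎

If $L\sigma$ is bounded, taking $r=1$ shows that Ward's record has at most $N/L$ trees.

### C.5 Proof of parts (b) and (c)

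Here $L\sigma$ is bounded, and we consider only fitted records with at most $N/L$ trees. We show that the noise leaves very few choices for the lowest levels of such a record.

**Regular trees.** Fix a power of two $\ell$ and a number $x$. Call a tree *$x$-regular* if all its merges have $a=b$ and $d_v\le x$.

Suppose the largest regular node $A$ containing an object has size below $\ell$. Then $A$ is a root, or its merge has $d_v>x$, or its sibling has the same size and contains such a merge. Each such merge accounts for at most $\ell+2$ nodes $A$. By (10),

$$\text{all but }C\ell^2N/x+o(N)\text{ objects lie in }x\text{-regular nodes of size }\ell.\tag{12}$$

**Ties.** In this paragraph and the next, evaluate all quantities at $\mathbf Y$, and let *regular* mean $(x+1)$-regular. Let $\omega\to0$ sufficiently slowly. A *tie* consists of disjoint trees $A,B,B'$ of a common size $a<\ell$, such that joining $A$ to either $B$ or $B'$ gives a regular tree, and $|\chi(A,B)-\chi(A,B')|\le\omega/L$. Regularity confines $h_B$ and $h_{B'}$ to within $O(1/L)$ of $h_A$. By Lemma C.2, the expected number of ties is at most

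$$C\sum_{a<\ell}N^{3a}\cdot N^{3(1-a)}L^{-2}\cdot\frac LN\cdot\frac{\omega L}N=O(\omega N).$$

The last two factors come from $Y_{AB}$ and $Y_{AB'}$. Disjoint ties are independent events, so $m$ of them exist with probability at most $(C\omega N)^m/m!$. Consequently, for each $\epsilon>0$, with overwhelming probability some set of at most $\epsilon N$ objects meets every tie.

**Uniqueness.** Call a forest covering a set $U$ *admissible* if:

1. its trees are regular and have $\ell$ leaves;
2. $U$ contains no tie;
3. whenever joining two non-root nodes $A,B$ would give a regular tree, their siblings $A',B'$ satisfy $\min\{\chi(A,A'),\chi(B,B')\}\le\chi(A,B)+\omega/L$.

This definition uses only the entries of $\mathbf Y$ within $U$, and at most one forest on $U$ is admissible. Indeed, consider the lowest level at which two admissible forests pair their nodes differently. Among the pairs used by only one of them, let $(A,B)$ minimize $\chi$. Condition 3 in the other forest then produces a tie.

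Now consider the regular nodes of size $\ell$ in a fitted record. Their proper descendants have $t_A=h_A-L+O(1/L)$, and, unless they are leaves, $t_A^-=h_A-2L+O(1/L)$. Two descendants whose join is regular therefore coexist. So (9) gives condition 3 whenever $s(A,B)\le\omega/(2L)$.

**Proof of (c).** Here $s=o(1/L)$ on sets of bounded size. Fix $\beta>0$. For any $\ell$ and $\epsilon$, choose $x$ large in (12) and discard the regular nodes that meet a small set hitting all ties. The record then contains an admissible forest on a set $U$ with $|U^c|\le\epsilon N$.

There are at most $\exp\{N\epsilon\log(e/\epsilon)\}$ such sets. For each, the admissible forest is determined by $\mathbf Y$, and so is independent of the labels. Hoeffding's inequality and a union bound over signs give, for the sum over its trees,

$$\Pr\Big\{\sum_A\ell\,\|\pi_A-\mathbf w\|_1>\beta N\Big\}\le2^{KN/\ell}e^{-\beta^2N/2}.$$

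Take $\ell$ large and $\epsilon<\beta$ small, so that the union bound over $U$ is exponentially small.

By Lemma C.1, w.h.p. Ward's dendrogram has disjoint nodes of size $\ell$ that cover all but $\beta N$ objects and satisfy $\sum\ell\|\pi_A-\mathbf w\|_1\le\beta N$. At most $r$ of them fail to lie within a cluster of the $r$-cut. By the triangle inequality, the quantity in (c) is at most $3\beta+2r\ell/N$. As $\beta$ is arbitrary, (c) follows. ∎

**Proof of (b).** Take $\lfloor L\rfloor$ disjoint intervals of length $1/L$ in $[0,1]$. With overwhelming probability, each contains $Y_{ii}$ for at least $c_1N/L$ objects of each class. By (12), fix $x_1$ so that all but $c_1N/16$ objects lie in $x_1$-regular pairs.

Suppose a fitted record has at most $\epsilon N$ *mixed pairs*, meaning merges of two singletons from different classes. Take $\ell=2$ and $x\ge x_1$ large. Discard the mixed pairs and the pairs meeting the hitting set of the ties. Since $s=0$ within a class, we obtain a set $U$ with $|U^c|\le3\epsilon N$ on which the pairing within each class is admissible. Given $U$ and the labels, this pairing is determined by the within-class entries of $\mathbf Y$.

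Call $i\in U$ *typical* if its pair has $d_v\le x_1+1$ at $\mathbf Y$. For small $\epsilon$, all but $c_1N/8$ objects are typical. So at least $L/2$ intervals contain at least $c_1N/(2L)$ typical objects from each of classes 1 and 2. This gives at least $cN^2/L$ cross-class pairs $i,j$ of typical objects in a common interval.

Singletons always coexist, and typical objects have $t_i\ge Y_{ii}-L-C/L$. Thus (9) forces $Y_{ij}\le L+C/L$ for all these pairs. Given the within-class entries, these inequalities are independent, and each fails with probability at least $cL/N$. All hold with probability at most $e^{-c_2N}$, where $c_2$ does not depend on $\epsilon$ or $x$. For small $\epsilon$, this outweighs the number of sets $U$.

By Lemma C.1, w.h.p. Ward's dendrogram has more than $\epsilon N$ mixed pairs. All but at most $K$ of them lie within clusters of the $K$-cut, and each of those contains a misclassified object. ∎

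### C.6 Proof of part (a)

Now $L\sigma\to\infty$, with no upper bound on $\sigma$. Put

$$\iota_A=\sum_{i\in A}\|\boldsymbol\mu_{\delta_i}-\boldsymbol\mu_A\|^2/\Delta^2,$$

and let $I_r$ be the sum of $\iota_A$ over the $r$-cut. A merge increases this sum by $g_v$.

Take $r=\lceil L\rceil$. If $\sigma\le L^4$, Lemmas C.4 and C.5 give $I_r=o(N)$. If $\sigma>L^4$, sum (1) and (8) over all merges up to the $r$-cut. The noise terms telescope to $O(LN)$, so

$$\sigma I_r\le C(LN+\eta N\log N+\sigma Nr^{-2/K}),$$

and again $I_r=o(N)$.

It remains to control the last merges. Let $e$ be a most frequent class in $A$. By Assumption 2.2, at most $2\iota_A$ members of $A$ lie outside class $e$. Hence

$$a\|\boldsymbol\mu_A-\boldsymbol\mu_e\|^2/\Delta^2\le C\min(\iota_A,\iota_A^2/a).\tag{13}$$

If $A$ and $B$ share a most frequent class, $g(A,B)$ is at most the sum of their two left sides in (13).

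We claim that an $i$-cut with $i>K$ contains a pair with $g\le CI_i\,i^{-1-1/K}$. For bounded $i$, or $I_i=0$, take two clusters with the same most frequent class. Otherwise consider the clusters with $\iota_A\le2I_i/i$, of which there are at least $i/2$, and put $a_0=I_i\,i^{-1+1/K}$.

- If $K+1$ of them have size at least $a_0$, two share a most frequent class, and (13) proves the claim.
- If not, at least $i/2-K$ have size below $a_0$. Two of these have proportions within $Ci^{-1/K}$, so $g\le Ca_0i^{-2/K}$, which also proves it.

Compare Ward's choice with this pair, using (1) and (7). Since $\sigma\ge1/L$ eventually,

$$I_{i-1}\le(1+Ci^{-1-1/K})I_i+N/L^3.$$

The product of these factors is bounded, so $I_K\le C(I_r+rN/L^3)=o(N)$.

All but $o(N)$ objects therefore belong to the most frequent class of their cluster. Every class has at least $cN$ members, so the $K$ clusters have distinct most frequent classes, and the error is $o(1)$. ∎

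## Appendix D. Proof of Proposition 4.1

Here $R_0$ is bounded, so $\lambda\le N$ eventually. With the diagonal retained, the Gram matrix after $k$ steps is proportional to

$$(\boldsymbol\Pi+\mathbf B/x_0)^{2^k},\qquad \mathbf B=\boldsymbol\Pi\mathbf A_0\boldsymbol\Pi,\qquad x_0=\frac{\operatorname{tr}\boldsymbol\Sigma}{\tau\sqrt N}+m_1.$$

Since $\operatorname{tr}\boldsymbol\Sigma/\tau\ge\tau/\|\boldsymbol\Sigma\|\ge N^{3/2}$, we have $x_0\ge N/2$ w.h.p. By Appendix A, $\|\mathbf B\|_{\max}\prec N^{-1/2}$. Hence $\|\mathbf B^l/x_0^{l-1}\|_{\max}\prec1/N$ for each $l\ge2$.

Expanding the power shows that the Ward costs satisfy (1) with the $\mathbf W$, $s$ and $\sigma$ of the case $k=0$. Appendix C now applies unchanged. ∎
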